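# RANGING AND REOPTIMIZATION OF DEGENERATE LINEAR PROGRAMS FROM STORED INTERIOR-POINT PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what can be computed about a perturbed linear program with $n$ variables from projection matrices formed before the perturbation is known. Nondegeneracy is not assumed. Suppose that the right-hand side and the costs change so that, in some new optimal solution, all but $k\le\sqrt n$ of the formerly positive primal and dual slack variables keep a fixed fraction of their values, and the ratios of new to old values have bounded mean. We show that the new problem can then be solved in $O(n^2\log n)$ arithmetic operations per bit of accuracy, using one stored matrix per bit. Given a well-centered optimal solution, we also compute the nearer optimal partition bound in any direction within a factor $1+\epsilon$, in $O(n^2/\epsilon)$ operations up to logarithms. At a similar cost, on an interval where the problem remains solvable, we approximate the optimal value to within $\epsilon$ times a measure of its nonlinearity.

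**Key words.** sensitivity analysis, reoptimization, degeneracy, interior-point methods, linear programming

**AMS subject classifications.** 90C31, 90C51, 90C05

**1. Introduction.** Sensitivity analysis tries to reuse the work spent on one optimization problem in order to answer questions about nearby problems. It is worthwhile only if the answers are reliable and cost much less than a new solve.

For a nondegenerate linear program (LP), the optimal basis meets both requirements as long as it remains optimal. One back-solve, or $O(n^2)$ operations, gives the new solution and its range of validity. Under degeneracy, the meaningful ranges are those of the optimal partition, as shown by Adler and Monteiro [1] and by Jansen, de Jong, Roos and Terlaky [6]. Each of these ranges is defined by two further LPs.

Yıldırım and Todd [15, 16] asked how much of this information can be obtained from one Newton step at an interior-point iterate. For general degenerate LPs, their guarantee on the central path is asymptotically a fraction $|\mathcal B|^{-1/2}$ of a symmetrized range, where $|\mathcal B|$ is the number of positive primal variables. The symmetrized range may itself be shorter than the true one.

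Larger perturbations are the subject of warm-start methods, such as those of Yıldırım and Wright [17], Gondzio and Grothey [4], and Skajaa, Andersen and Ye [14]. These construct a starting point and then resume iterations that require new factorizations. In the meantime, cold starts have become as cheap as factorizations. Following Cohen, Lee and Song [2], Jiang, Kyng and Zöcklein [7] solve an LP in expected time $n^{\omega+o(1)}$ per bit, where $\omega$ is the exponent of matrix multiplication; the bound $\omega\le 9/4$ has been announced [13]. To gain in order of magnitude on a dense problem whose number of constraints is proportional to $n$, a reoptimization method must therefore avoid large factorizations altogether.

Our goal is to show that this is possible, even when the optimal partition changes in many unknown places. Consider the ratios of new to old values of the variables that are positive in a strictly complementary solution of the old problem. Suppose that all but $k$ of these ratios exceed a fixed positive number and that their mean is bounded. Our main result, Theorem 5.1, then solves the new problem in $O(n^2\log n)$ operations per bit for every $k\le\sqrt n$. The method is deterministic and needs no fast matrix multiplication. It uses one matrix per bit, computed in advance from the old solution alone. The variables that become positive may be arbitrarily large, and only the logarithm of a bound on them enters. In comparison, a simplex method needs $k/2$ pivots to move between bases that differ in $k$ indices, and one pivot on a dense tableau already costs order $n^2$.

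We also return to the question of [16]. Given a well-centered optimal solution, the nearer of the two true optimal partition bounds can be found within a factor $1+\epsilon$ at the cost of $O(1/\epsilon)$ back-solves, up to logarithms. Beyond these bounds, on an interval where the problem remains solvable, the projections at the old iterates give the optimal value to within $\epsilon$ times a measure of its nonlinearity.

The closest earlier work is [7]. It shows that, once the projection at the current iterate has been computed, a long step can be completed by randomized coordinate mirror descent in expected time $O(n^2\log^4n)$. We take from it the idea of following one projection with many cheap coordinate changes, and its subroutine could presumably be adapted to give versions of the results in our Section 4. The method of [7] computes a new projection at every step, however. Our main result needs a neighborhood in which all the required projections are known in advance up to rank $O(k)$, and a step that can use this low-rank correction without multiplying it out. Our step also draws on the hyperbolic mirror map of [3] and on partial updating, which goes back to Karmarkar [8]. The use of larger complementarity products for a few indices is related to the weighted paths of Mądry [11].

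Section 2 collects the preliminaries, and Section 3 develops the step. Section 4 applies it to parametric analysis and ranging. We treat reoptimization in Section 5, give an example in Section 6, and conclude in Section 7.

**2. Preliminaries.** We work with the pair

$$\min_x\ c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0,\qquad\text{(P)}$$

$$\max_{y,s}\ b^Ty\quad\text{subject to}\quad A^Ty+s=c,\ s\ge0,\qquad\text{(D)}$$

where $A\in\mathbb R^{m\times n}$ is fixed and has full row rank, and $n\ge2$. We count exact arithmetic operations, comparisons and square roots. The vector of ones is $e$, the Euclidean norm is $\|\cdot\|$, and $X$ is the diagonal matrix formed from $x$.

Let $\mathcal F(b,c)$ be the affine set of pairs $u=(x,s)$ with $Ax=b$ and $c-s\in\operatorname{range}(A^T)$. We always store $A^T(AA^T)^{-1}$. A point of $\mathcal F(b,c)$, or the vector $y$ belonging to a given $s$, then costs $O(n^2)$ operations. For pairs $u$ and $u'$, put

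$$g(u)=x^Ts,\qquad \langle u,u'\rangle=x^Ts'+s^Tx'.$$

Then $g(u+u')=g(u)+\langle u,u'\rangle+g(u')$. A pair $u\in\mathcal F(b,c)$ is *feasible* if $u\ge0$, and it is *optimal* if also $g(u)=0$. Two points of the same set $\mathcal F(b,c)$ satisfy $g(u-u')=0$, that is,

$$\langle u,u'\rangle=g(u)+g(u').\tag{2.1}$$

In particular, $g$ is affine on this set.

**2.1. Optimal Partition Bounds.** Let $(\bar x,\bar s)$ be a strictly complementary optimal pair. The supports $\mathcal B$ of $\bar x$ and $\mathcal N$ of $\bar s$ form the optimal partition, and we write $B$ and $N$ for the corresponding submatrices of $A$. Suppose that $b$ is replaced by $b+t\Delta b$, or $c$ by $c+t\Delta c$. The values of $t$ that admit a feasible pair with $x_N=0$ and $s_B=0$ form an interval. Its endpoints $\lambda^-\le0\le\lambda^+$ are the *optimal partition bounds*. We put $\lambda^s=\min(|\lambda^-|,\lambda^+)$.

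For $\gamma\in(0,1]$, the wide neighborhood $\mathcal N_{-\infty}(\gamma)$ consists of the feasible $u>0$ with $x_is_i\ge\gamma g(u)/n$ for all $i$. We call $(\bar x,\bar s)$ *$\gamma$-centered* if every optimal pair $(x,s)$ satisfies

$$\sum_{i\in\mathcal B}\frac{x_i}{\bar x_i}+\sum_{i\in\mathcal N}\frac{s_i}{\bar s_i}\le\frac n\gamma.\tag{2.2}$$

By (2.1), every optimal limit point of iterates in $\mathcal N_{-\infty}(\gamma)$ has this property; see [5].

**2.2. Rescaling a Few Variables.** All projections in this paper are orthogonal.

PROPOSITION 2.1. *Let $P_0$ be the projection onto a subspace $\mathcal R$, and let $D$ be a positive diagonal matrix with $D_{ii}=1$ outside a set $\mathcal C$ of $l$ indices. The projection onto $D\mathcal R$ equals $DP_0D+YZ^T$, where $Y,Z\in\mathbb R^{n\times l}$ can be computed from $P_0$ in $O(nl^2)$ operations.*

*Proof.* Write $P_0=RR^T$ with $R^TR=I$. Let $R_C$ consist of the rows of $R$ in $\mathcal C$, and let $E$ be the corresponding diagonal block of $D^2-I$. The required projection is $DR(I+R_C^TER_C)^{-1}R^TD$. By the Sherman–Morrison–Woodbury formula, we may take $Z=DRR_C^T$ and $Y=-Z(I+ER_CR_C^T)^{-1}E$. Both $RR_C^T$ and $R_CR_C^T$ are submatrices of $P_0$. □

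**3. A Corrected Newton Step.** Throughout this section, we are given a projection $P$ of order $n$ and a pair $(x^1,s^1)$. They define the affine set

$$\mathcal G=\{(x,s):\ P(x-x^1)=0,\ (I-P)(s-s^1)=0\},$$

on which (2.1) holds. We assume that $P$ is presented as an explicit matrix plus a product $YZ^T$, where $Y$ and $Z$ have $l$ columns and $0\le l\le n$.

For an arbitrary pair $u=(x,s)$, let

$$p=P(x^1-x),\qquad q=(I-P)(s^1-s),\qquad r=p-q.$$

Then $\|r\|^2=\|p\|^2+\|q\|^2$, and

$$(x+r,\ s-r)\in\mathcal G.\tag{3.1}$$

Thus $(r,-r)$ is a Newton step of the kind used in [16], written in scaled variables. It restores the equality constraints, but it may violate the sign constraints. We shall average such steps from a varying pair $u$, always with the same $P$.

For each $i$, we are given a *target region* $Q_i\subseteq[1,\infty)^2$. It is a nonempty convex polygon with at most three edges, and it satisfies $Q_i+\mathbb R^2_+=Q_i$. We are also given a number $M\ge n$.

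ASSUMPTION 3.1. *There are a pair $u^\circ=(x^\circ,s^\circ)\in\mathcal G$ with $x^\circ,s^\circ\ge4e$, and numbers $\alpha_i\ge0$ with sum $\alpha$, such that $g(u^\circ)+\alpha\le M$ and*

$$x_is_i\le\tfrac14(x_is_i^\circ+s_ix_i^\circ)+\alpha_i\quad\text{for every }(x_i,s_i)\text{ on the boundary of }Q_i.\tag{3.2}$$

The pair $u^\circ$ and the numbers $\alpha_i$ appear only in the analysis.

**3.1. The Procedure.** Let $\phi$ be the odd function that equals $2^j-1$ at each integer $j\ge0$ and is linear between consecutive integers. The procedure runs in a continuous time $\tau$ from $0$ to

$$T=8\lceil\log_2M\rceil+32.$$

It maintains the accumulated step $\xi(\tau)=\int_0^\tau r$ and a delayed copy $\hat\xi$ of this vector. Both are initially zero. The copy determines the current pair $u$, and hence $r$: we let $a_i=\phi(\hat\xi_i)$, and we take $(x_i,s_i)$ to be the smallest point of $Q_i$ on the line $x_i-s_i=a_i$. This point lies on the boundary of $Q_i$. Put

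$$\sigma_i=x_i+s_i\ge|a_i|+2,\qquad \delta_i=\frac1{8\sqrt{\sigma_i}}.$$

Index $i$ is *inspected* whenever the arc length $\int\|r\|$ has grown by $\delta_i$ since its previous inspection, or since the start. If the inspection finds $|\xi_i-\hat\xi_i|\ge\delta_i$, the index is *updated*: we set $\hat\xi_i=\xi_i$ and recompute $a_i$, $x_i$, $s_i$ and $\delta_i$. Between updates, $u$ and $r$ are constant. At time $T$ we return

$$u^{\rm new}=\frac1T\int_0^T(x+r,\ s-r)\,d\tau.$$

By (3.1), this pair belongs to $\mathcal G$.

**3.2. Analysis.** The inspection rule ensures that $|\xi_i-\hat\xi_i|\le2\delta_i<1$ at all times. Within distance one of $\hat\xi_i$, the slope of $\phi$ is at most $2(1+|a_i|)\le2\sigma_i$. Therefore $|\phi(\xi_i)-a_i|\le\frac12\sqrt{\sigma_i}$. Assumption 3.1 gives $\sum_i\sigma_i\le\frac14\langle u,u^\circ\rangle$, so

$$r^T(\phi(\xi)-a)\le\tfrac12\|r\|^2+\tfrac18\sum_i\sigma_i\le\tfrac12\|r\|^2+\tfrac1{32}\langle u,u^\circ\rangle.\tag{3.3}$$

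Let $a^\circ=x^\circ-s^\circ$. From (3.1) we have $(x+r-x^\circ)^T(s-r-s^\circ)=0$. Expanding this and using (3.2), we obtain

$$\begin{aligned}r^T(a-a^\circ)&=g(u)-\langle u,u^\circ\rangle+g(u^\circ)-\|r\|^2\\&\le g(u^\circ)+\alpha-\tfrac34\langle u,u^\circ\rangle-\|r\|^2.\end{aligned}\tag{3.4}$$

Let $\Phi$ be the antiderivative of $\phi$ with $\Phi(0)=0$. The left sides of (3.3) and (3.4) add up to the time derivative of $\sum_i\Phi(\xi_i)-\xi^Ta^\circ$. Integration yields

$$\sum_i\Phi(\xi_i)+\int_0^\tau\Big(\tfrac12\|r\|^2+\tfrac23\langle u,u^\circ\rangle\Big)\ \le\ \xi^Ta^\circ+\tau\,(g(u^\circ)+\alpha).\tag{3.5}$$

We draw three conclusions from this inequality.

First, $\xi$ stays small. We have $\Phi\ge0$ and $\Phi(\zeta)\ge2^{|\zeta|-1}-1$. Also $\|a^\circ\|_1\le g(u^\circ)/4\le M/4$. If $\|\xi\|_\infty$ reached the value $\zeta=T/4$ at a time $\tau\le T$, then (3.5) would give $2^{\zeta-1}-1\le5M\zeta$. This is impossible, since $2^{\zeta-1}\ge128M^2$ and $\zeta\le12M$. By continuity of $\xi$ and (3.5), for all $\tau\le T$,

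$$\|\xi\|_\infty\le\frac T4,\qquad \int_0^\tau\Big(\tfrac12\|r\|^2+\tfrac23\langle u,u^\circ\rangle\Big)\le2MT.\tag{3.6}$$

Second, there are few events. Between consecutive updates of index $i$, and before its first update, $\delta_i$ is constant and $\int|r_i|\ge\delta_i$. The total number of updates is therefore at most

$$\int\sum_i8|r_i|\sqrt{\sigma_i}\ \le\ \int\big(4\|r\|^2+\langle u,u^\circ\rangle\big)\ \le\ 16MT.$$

In the same way, the number of inspections is at most

$$\int8\|r\|\sum_i\sqrt{\sigma_i}\ \le\ \sqrt n\int\big(4\|r\|^2+\langle u,u^\circ\rangle\big)\ \le\ 16\sqrt n\,MT.$$

These bounds apply to every finite initial sequence of events, so the procedure does reach time $T$.

Third, the output is close to the target regions and has a small gap. Let $u^{\rm av}$ be the time average of $u$. Its $i$th component pair lies in $Q_i$ by convexity, and $u^{\rm new}=u^{\rm av}+(\xi,-\xi)/T$. All entries of $u^{\rm av}$ are at least one, so (3.6) gives $u^{\rm new}\ge\frac34u^{\rm av}$. Hence the $i$th component pair of $u^{\rm new}$ lies in $\frac12Q_i$. Moreover, (3.5) at time $T$ gives

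$$\begin{aligned}\langle u^{\rm new},u^\circ\rangle=\langle u^{\rm av},u^\circ\rangle-\frac{\xi^Ta^\circ}T&\le\tfrac13\langle u^{\rm av},u^\circ\rangle+g(u^\circ)+\alpha\\&\le\tfrac49\langle u^{\rm new},u^\circ\rangle+g(u^\circ)+\alpha.\end{aligned}$$

Thus $\langle u^{\rm new},u^\circ\rangle\le2(g(u^\circ)+\alpha)$. By (2.1), $g(u^{\rm new})\le g(u^\circ)+2\alpha$.

**3.3. Cost.** We keep each of $p$, $q$, $r$ and $\xi$ in the form $f+Yf'$, with $f\in\mathbb R^n$ and $f'\in\mathbb R^l$. An update changes one entry of $x$ and one entry of $s$. It therefore takes $O(n)$ operations to advance $\xi$ and $\int u$ to the current time and to correct $p$, $q$ and $r$. If $x_i$ increases by $\eta$, then $\|p\|^2$ increases by $\eta^2P_{ii}-2\eta p_i$, and there is a similar formula for $q$. Hence $\|r\|$ is available within the same cost. Since $\hat\xi_i$ moves by less than one at an update, we can keep track of the relevant piece of $\phi$ at constant cost.

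Between updates, $\xi$ and the arc length are affine in time. An inspection thus takes $O(l+1)$ operations to evaluate $\xi_i$, and $O(\log n)$ operations to maintain a heap of the arc lengths at which inspections are due. Initialization and output take $O(n^2)$ operations.

We abandon the run if either bound on the number of events is exceeded. The cost is then bounded even if Assumption 3.1 fails. This establishes the following result.

THEOREM 3.1. *The procedure uses $O\big((n+l\sqrt n)M\log(2M)\big)$ operations, and any pair that it returns lies in $\mathcal G$. Under Assumption 3.1, it returns a pair $u^{\rm new}$ with*

$$(x^{\rm new}_i,s^{\rm new}_i)\in\tfrac12Q_i\ \text{ for all }i,\qquad g(u^{\rm new})\le g(u^\circ)+2\alpha.\qquad\square$$

If $Q_i=[1,\infty)^2$, then (3.2) holds with $\alpha_i=0$. We record this case separately.

COROLLARY 3.2. *Let $P$ be explicit. If some $u^\circ\in\mathcal G$ has $x^\circ,s^\circ\ge4e$ and $g(u^\circ)\le M$, then a positive pair in $\mathcal G$ with gap at most $g(u^\circ)$ is found in $O(nM\log(2M))$ operations.* □

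**4. Parametric Analysis and Ranging.** This section places no restriction on the number of variables that a perturbation affects.

**4.1. The Optimal Value.** Consider the data $(b+t\Delta b,\ c+t\Delta c)$. We assume that the problems at $t=1$ and $t=-1$ have optimal pairs $u^+$ and $u^-$, and we put

$$V=\langle u^+,u^-\rangle.$$

Neither these pairs nor $V$ need be known. The number $V$ measures nonlinearity. For instance, if $\Delta c=0$, then $V=2\Delta b^T(y^+-y^-)$, which is twice the change in slope of the optimal value function across the interval.

LEMMA 4.1. *For each $t\in[-1,1]$, the problem at $t$ has an optimal pair $u^*$ such that $\langle u,u^*\rangle\le2g(u)+V/2$ for every feasible pair $u$ of the unperturbed problem.*

*Proof.* By symmetry, we may assume that $t\ge0$. The pair $\hat u=\frac{1+t}2u^++\frac{1-t}2u^-$ is feasible at $t$, so an optimal pair $u^*$ exists. For $t=1$ we take $u^*=u^+$. By (2.1),

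$$\tfrac{1-t}2\langle u^*,u^-\rangle\le\langle u^*,\hat u\rangle=g(\hat u)=\tfrac{1-t^2}4V.$$

Hence $\langle u^*,u^-\rangle\le\frac{1+t}2V$, and this also holds for $t=1$. The pair $u'=(u^*+tu^-)/(1+t)$ is feasible for the unperturbed problem. Applying (2.1) again, we get

$$\langle u,u^*\rangle\le(1+t)\langle u,u'\rangle=(1+t)g(u)+\tfrac t{1+t}\langle u^*,u^-\rangle\le2g(u)+V/2.\qquad\square$$

Let $u\in\mathcal N_{-\infty}(\gamma)$ be an iterate for the unperturbed problem. Suppose that $P=DA^T(AD^2A^T)^{-1}AD$ has been stored, where $D=X^{1/2}S^{-1/2}$. Let $0<\epsilon<1$ and $|t|\le1-\epsilon$, and let $u^*$ be the pair given by Lemma 4.1 at the parameter $t/(1-\epsilon)$. Then $u^\circ=\epsilon u+(1-\epsilon)u^*$ is feasible at $t$, and

$$g(u^\circ)=\epsilon^2g(u)+\epsilon(1-\epsilon)\langle u,u^*\rangle\le\epsilon\,\big(2g(u)+V/2\big).\tag{4.1}$$

Multiply primal vectors by $\nu D^{-1}$ and dual slacks by $\nu D$, where $\nu^2=16n/(\epsilon^2\gamma g(u))$. The equality constraints at $t$ then define a set $\mathcal G$ with the stored projection, and every entry of $u^\circ$ becomes at least 4. If $V\le2g(u)$, Corollary 3.2 applies with $M=48n/(\gamma\epsilon)$. It yields a strictly feasible pair at $t$ with gap at most $3\epsilon g(u)$.

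We say that the iterate $u$ *succeeds* if the procedure returns such a pair, which can be checked directly. Since $V$ is unknown, we search among stored iterates $u^0,\dots,u^J$, in the spirit of [17]. Assume that $g(u^{j+1})\ge g(u^j)/2$ for all $j$ and that $V\le2g(u^0)$, so that $u^0$ succeeds. Bisection finds a successful $u^j$ such that either $j=J$ or $u^{j+1}$ fails. In the latter case, $g(u^j)\le2g(u^{j+1})<V$. We have shown the following.

THEOREM 4.2. *Let $u^0,\dots,u^J\in\mathcal N_{-\infty}(\gamma)$ satisfy $g(u^{j+1})\ge g(u^j)/2$, and let their projections be stored. Suppose that the problems at $t=\pm1$ have optimal pairs with $V\le2g(u^0)$. For any $\epsilon\in(0,1)$ and $|t|\le1-\epsilon$, a strictly feasible pair for the problem at $t$, with duality gap at most $3\epsilon\max\{V,g(u^J)\}$, can be computed in*

$$O\Big(\frac{n^2}{\gamma\epsilon}\,\log\frac n{\gamma\epsilon}\,\log(J+2)\Big)$$

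*operations.* □

If $[-1,1]$ lies within the optimal partition bounds, we can choose $u^\pm$ with $x_N^\pm=0$ and $s_B^\pm=0$, so that $V=0$. Rescaling the direction and using (4.1), we obtain a counterpart of the one-step bounds of [16].

COROLLARY 4.3. *Let $u\in\mathcal N_{-\infty}(\gamma)$ and its projection be given, and let $0<\epsilon\le1/2$. If $b$ or $c$ is perturbed with $|t|\le(1-\epsilon)\lambda^s$, then a strictly feasible pair for the new problem, with gap at most $g(u)$, is found in $O\big(\frac{n^2}{\gamma\epsilon}\log\frac n{\gamma\epsilon}\big)$ operations.* □

**4.2. The Optimal Partition Bounds.** We next compute the bounds themselves from a $\gamma$-centered pair $(\bar x,\bar s)$. We first define a subspace $\mathcal L$ and a vector $v$.

- For a perturbation of $b$, let $\mathcal L$ be the null space of $B\bar X_B$, and let $v$ solve $B\bar X_Bv=\Delta b$.
- For a perturbation of $c$, let $\mathcal L=\{\bar S_N^{-1}N^Ty:B^Ty=0\}$, and let $v=\bar S_N^{-1}(\Delta c_N-N^Ty)$, where $B^Ty=\Delta c_B$.

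If the system defining $v$ is inconsistent, both bounds are zero. Otherwise, $t$ lies within the bounds exactly when $e+tv+\mathcal L$ contains a nonnegative vector. We may take $v\perp\mathcal L$. After $O(n^3)$ operations of preprocessing, the projection onto $\mathcal L^\perp$ is explicit, and $v$ is found, or shown not to exist, in $O(n^2)$ operations. If $v=0$, both bounds are infinite, so we assume that $v\neq0$.

Let $\rho^\pm=1/|\lambda^\pm|$, with $1/\infty=0$, and let $\rho^s=\max(\rho^+,\rho^-)$. Since polyhedral cones are closed, $\rho^\pm$ is the least $\rho\ge0$ for which $\rho e\pm v+\mathcal L$ contains a nonnegative vector. Call such a vector $x^\pm$. By (2.2),

$$e^Tx\le\rho n/\gamma\quad\text{whenever }\rho\ge0,\ x\ge0\text{ and }x\in\rho e+\mathcal L.\tag{4.2}$$

Applying this to $x^++x^-$ gives $e^Tx^+\le2\rho^sn/\gamma$. Consequently,

$$\rho^s\le\|v\|_\infty\le\|v\|\le\|x^+-\rho^+e\|\le3\rho^sn/\gamma.\tag{4.3}$$

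We maintain numbers $U^\pm$ and $\delta$ with $\rho^\pm\le U^\pm\le\rho^\pm+3\delta$, starting from $U^\pm=3\delta=\|v\|_\infty$. Let $U=\max(U^+,U^-)$. Each round treats both signs, and we describe the plus sign.

If $U^+<\delta$, we do nothing. Otherwise we put $\rho=U^+-\delta$ and run the procedure of Corollary 3.2 with

$$\mathcal G=\Big(\frac4\delta(\rho e+v)+\mathcal L\Big)\times\big(4e+\mathcal L^\perp\big),\qquad M=\frac{32nU}{\gamma\delta}.$$

A positive output proves that $\rho\ge\rho^+$, and we then replace $U^+$ by $\rho$. Such an output is guaranteed if $\rho\ge\rho^++\delta$. Indeed, we can take

$$x^\circ=\frac4\delta\big(x^++(\rho-\rho^+)e\big),\qquad s^\circ=4e.$$

Applying (4.2) to $\frac\delta4x^\circ+x^-$ gives $g(u^\circ)\le16(\rho+\rho^-)n/(\gamma\delta)\le M$. In every case, therefore, the round ends with $U^+\le\rho^++2\delta$. After treating both signs, we multiply $\delta$ by $2/3$.

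We stop when $6\delta\le\epsilon U$. For $\epsilon\le1$, this implies that $3\delta\le\epsilon\rho^s$. Every round that is carried out has $\delta>\epsilon\rho^s/6$, and hence $M=O(n/(\gamma\epsilon))$. By (4.3), there are $O(\log(n/(\gamma\epsilon)))$ rounds. This proves the next theorem.

THEOREM 4.4. *Let a $\gamma$-centered strictly complementary optimal pair be given. After $O(n^3)$ operations of preprocessing, any direction $\Delta b$ or $\Delta c$ and any $\epsilon\in(0,1]$ can be treated in $O\big(\frac{n^2}{\gamma\epsilon}\log^2\frac n{\gamma\epsilon}\big)$ operations. The outcome is either the conclusion that both optimal partition bounds are zero, or numbers $U^\pm$ with*

$$\frac1{|\lambda^\pm|}\le U^\pm\le\frac1{|\lambda^\pm|}+\frac\epsilon{\lambda^s}.\qquad\square$$

The interval $[-1/U^-,1/U^+]$ is contained in the true range, and it determines $\lambda^s$ within a factor $1+\epsilon$. For fixed $\gamma$ and $\epsilon$, a report on all $m+n$ coefficients costs $O(n^3\log^2n)$ operations.

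**5. Reoptimization.** The costs in Section 4 are proportional to $1/\epsilon$. We now solve the problem with new data $(b',c')$ at a cost proportional to the number of bits required.

**5.1. The Stored Matrices.** We measure any pair $(x,s)$ against the strictly complementary pair $(\bar x,\bar s)$ through the variables

$$(w_i,z_i)=\begin{cases}(x_i/\bar x_i,\ \ \bar x_is_i),&i\in\mathcal B,\\(s_i/\bar s_i,\ \ \bar s_ix_i),&i\in\mathcal N.\end{cases}$$

Thus $w_iz_i=x_is_i$, and the old solution has $w=e$ and $z=0$. For $\mu>0$, let $(x(\mu),s(\mu))$ be the pair with $w=e$ and $z=\mu e$, and let $P(\mu)$ be the projection onto the range of $X(\mu)A^T$. The associated normal matrix is $B\bar X_B^2B^T+\mu^2N\bar S_N^{-2}N^T$. Families of this form also arise in the trust-region step of [10].

Fix $\mu_0>0$ and an integer $J$, and put $\mu_j=2^{-j}\mu_0$. We store $P(\mu_1),\dots,P(\mu_J)$. This takes $J$ factorizations and $Jn^2$ numbers, and it does not involve $b'$ or $c'$.

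Together with the new data, we are given an integer $1\le k\le n$ and numbers $0<\theta\le1\le\bar\theta$. We put $\kappa=\bar\theta/\theta$.

ASSUMPTION 5.1. *The new problem has an optimal pair $u^*$ such that*

1. *$w_i^*\ge\theta$ for all $i$ outside a set $\mathcal K$ of at most $k$ indices;*
2. *$e^Tw^*\le\bar\theta n$;*
3. *$e^Tz^*\le\mu_0n$.*

The set $\mathcal K$ is unknown, and $u^*$ need not be unique or centered. The third condition is the usual requirement that an infeasible-interior-point method start from a sufficiently large point; see [9].

We divide $b'$ and $c'$ by $\theta$, and undo this at the end. Let $u^0=(x(\mu_0),s(\mu_0))$. After the division,

$$w_i^*\ge1\ \text{ for }i\notin\mathcal K,\qquad \langle u^0,u^*\rangle=\mu_0e^Tw^*+e^Tz^*\le2\kappa n\mu_0.\tag{5.1}$$

For $t\in[0,1]$, define

$$\mathcal H_t=\mathcal F\big((1-t)b'+tAx^0,\ (1-t)c'+ts^0\big),\qquad \hat u(t)=(1-t)u^*+tu^0\in\mathcal H_t.$$

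It follows from (5.1) that

$$g(\hat u(t))=t^2n\mu_0+t(1-t)\langle u^0,u^*\rangle\le2\kappa nt\mu_0.\tag{5.2}$$

**5.2. The Neighborhood.** In a wide neighborhood, a fixed fraction of the $w_i$ may be small, and then the projection at the iterate is not a low-rank correction of a stored one. We prevent this by requiring a large product at every index where $w_i$ is small.

Let $h=2^7\kappa n/k$. After $j$ iterations, with $t=2^{-j}$ and $\mu=\mu_j$, we shall have a positive pair $u\in\mathcal H_t$ such that

$$g(u)\le12\kappa n\mu,\qquad\text{and}\qquad w_i\ge2^{-9}\ \text{ or }\ w_iz_i\ge2^{-19}h\mu\quad\text{for each }i.\tag{5.3}$$

The pair $u^0$ satisfies these conditions for $j=0$. They imply that the set

$$\mathcal C=\{i:\ w_i<2^{-9}\}$$

has fewer than $2^{16}k$ elements. They also imply that

$$\langle u,u^*\rangle\le28\kappa n\mu.\tag{5.4}$$

For $j=0$, this follows from (5.1). For $j\ge1$ we have $u^*\le2\hat u(t)$, so (2.1) gives $\langle u,u^*\rangle\le2g(u)+2g(\hat u(t))$, and we apply (5.2) and (5.3).

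**5.3. One Iteration.** Let $t'=t/2$ and $\mu'=\mu/2$. Put $d_i=\max\{1,\,2^{-9}/w_i\}$, using the current iterate. For every pair, we introduce the scaled variables

$$\tilde w_i=2^{13}d_iw_i,\qquad \tilde z_i=\frac{2^{13}z_i}{d_i\mu'}.\tag{5.5}$$

Let $D_{ii}=1/d_i$ for $i\in\mathcal B$ and $D_{ii}=d_i$ for $i\in\mathcal N$. Then (5.5) multiplies primal vectors by $2^{13}(DX(\mu'))^{-1}$ and dual slacks by $2^{13}DX(\mu')/\mu'$. It multiplies gaps by $2^{26}/\mu'$.

The image of $\mathcal H_{t'}$ is a set $\mathcal G$ as in Section 3, where $P$ projects onto the range of $DX(\mu')A^T$. The matrix $D$ agrees with the identity outside $\mathcal C$. Proposition 2.1 therefore gives $P$ from the stored matrix $P(\mu')$, with $l=O(k)$, in $O(n^2+nk^2)$ operations.

Let $\ell_i=h$ for $i\in\mathcal C$, and let $\ell_i=1$ otherwise. We apply the procedure of Section 3 with $M=2^{30}\kappa n$ and

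$$Q_i=\{\tilde w_i\ge1,\quad \tilde z_i\ge\ell_i,\quad \tilde w_i+\tilde z_i/h\ge2^{10}\}.$$

Condition (3.2) is symmetric in the two variables, so it does not matter which of $\tilde w_i$ and $\tilde z_i$ is the primal one.

We verify Assumption 3.1 for the image of

$$u^\circ=\tfrac14u+\tfrac14u^*+\tfrac12\hat u(t').$$

This is the midpoint of $\frac12(u+u^*)$ and $\hat u(t')$, both of which lie in $\mathcal H_{t'}$. By (5.3) and (5.4), the first has gap at most $10\kappa n\mu$. By (5.2), the second has gap at most $\kappa n\mu$. Since $g$ is affine on $\mathcal H_{t'}$,

$$g(u^\circ)\le11\kappa n\mu'.\tag{5.6}$$

The term $\frac14u$ gives

$$\tilde w_i^\circ\ge2^{11}d_iw_i\ge4\ \text{ for all }i,\qquad \tilde z_i^\circ\ge\frac{2^{20}w_iz_i}{\mu'}\ge4h\ \text{ for }i\in\mathcal C.$$

The pair $\hat u(t')$ has $\hat z\ge\mu'e$, and it has $\hat w_i\ge1$ outside $\mathcal K$. Hence the term $\frac12\hat u(t')$ gives

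$$\tilde w_i^\circ\ge2^{12}\ \text{ for }i\notin\mathcal K,\qquad \tilde z_i^\circ\ge2^{12}\ \text{ for }i\notin\mathcal C.$$

In particular, $\tilde w_i^\circ\ge4$ and $\tilde z_i^\circ\ge4\ell_i\ge4$ for every $i$. This proves (3.2), with no need for $\alpha_i$, on the edges $\tilde w_i=1$ and $\tilde z_i=\ell_i$.

On the remaining edge, $\tilde w_i\le2^{10}$ and $\tilde w_i\tilde z_i\le2^{18}h$. If $i\notin\mathcal K$, then $\tilde w_i\le\tilde w_i^\circ/4$, and we can take $\alpha_i=0$. If $i\in\mathcal K$, we take $\alpha_i=2^{18}h$. Thus

$$\alpha\le2^{18}hk=2^{25}\kappa n.$$

By (5.6), the scaled gap of $u^\circ$ is at most $11\cdot2^{26}\kappa n$. Its sum with $\alpha$ is at most $M$, so Assumption 3.1 holds.

Theorem 3.1 now provides a positive pair $u^{\rm new}\in\mathcal H_{t'}$. In the unscaled variables,

$$g(u^{\rm new})\le g(u^\circ)+2\alpha\cdot2^{-26}\mu'\le12\kappa n\mu'.$$

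Its scaled components lie in $\frac12Q_i$. They therefore satisfy $\tilde w_i\ge1/2$ and $\tilde z_i\ge\ell_i/2$, and at least one of $\tilde w_i\ge2^8$ and $\tilde z_i\ge2^8h$.

- If $i\notin\mathcal C$ and $\tilde w_i\ge2^8$, then $d_i=1$ and $w_i^{\rm new}\ge2^{-5}$.
- In all other cases, $\tilde w_i\tilde z_i\ge2^7h$, which means that $w_i^{\rm new}z_i^{\rm new}\ge2^{-19}h\mu'$.

Hence (5.3) holds after $j+1$ iterations. After $J$ iterations we multiply the pair by $\theta$. We arrive at our main result.

THEOREM 5.1. *Let $(\bar x,\bar s)$ be strictly complementary, and let $P(\mu_1),\dots,P(\mu_J)$ be stored. Given $b'$, $c'$, $k$, $\theta$ and $\bar\theta$ for which Assumption 5.1 holds, the method computes $x>0$, $s>0$ and $y$ with*

$$Ax-b'=2^{-J}(\theta Ax^0-b'),\qquad A^Ty+s-c'=2^{-J}(\theta s^0-c'),\qquad x^Ts\le12\,\theta\bar\theta\,n\mu_0\,2^{-J}.$$

*With $\kappa=\bar\theta/\theta$, each of its $J$ iterations takes*

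$$O\big(\kappa\,(n^2+kn^{3/2})\log(\kappa n)+nk^2\big)$$

*operations. For bounded $\kappa$ and $k\le\sqrt n$, this is $O(n^2\log n)$.* □

For larger $k$, it may be better to form $P$ explicitly. If matrices of order $k$ can be multiplied and inverted in $O(k^\omega)$ operations, then Proposition 2.1 gives an explicit $P$ in $O(n^2k^{\omega-2})$ operations. Theorem 3.1 then applies with $l=0$, and an iteration costs $O(\kappa n^2\log(\kappa n)+n^2k^{\omega-2})$.

Assumption 5.1 need not be checked beforehand. Positivity and (5.3) can be tested after each iteration, so an optimistic choice of the parameters leads either to a valid answer or to a detected failure. Also, the proof never uses the optimality of $(\bar x,\bar s)$. Very small positive entries of this pair may therefore be raised before the projections are computed. They then count at worst toward $k$, instead of inflating $\bar\theta$.

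Finally, the method identifies the new optimal partition. Suppose that $u^*$ is strictly complementary, and let $0<\beta\le1$ be a lower bound on all $w_i^*+z_i^*$. This remains a lower bound after the division by $\theta$. Suppose that $\mu_J\le2^{-22}\beta^2/(\kappa nk)$, and put $\chi=28\kappa n\mu_J/\beta$. Then

$$\chi<\frac{2^{-17}\beta}{k}<\min\Big\{2^{-9},\ \frac{2^{-19}h\mu_J}{\chi}\Big\}.$$

If $z_i^*>0$, then (5.4) gives $w_i\le\chi$, and (5.3) forces $z_i>\chi$. If $w_i^*>0$, then (5.4) gives $z_i\le\chi$, and (5.3) forces $w_i>\chi$. We conclude as follows.

COROLLARY 5.2. *In Theorem 5.1, suppose that $w^*+z^*\ge\beta e$, where $0<\beta\le1$, and that $\mu_J\le2^{-22}\beta^2/(\kappa nk)$. Then the indices that change sides in the optimal partition are exactly those for which the output has $z_i>w_i$.* □

**6. An Example.** Assumption 5.1 concerns only the two ends of a perturbation. The following construction shows that it can hold when the parametric path between them is very long.

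Take a problem $\min\{c^Tx:Ax=b+t\Delta b,\ x\ge0\}$ that is solvable for $t\in[0,1]$ and has $p$ breakpoints in $(0,1)$. By a result of Murty [12], $p$ can be exponential in the dimension. Let $(\bar x,\bar y,\bar s)$ be strictly complementary at $t=0$. We add two variables and consider

$$\begin{aligned}\min\quad&c^Tx+\big(\bar y^T\Delta b+(1-t)\Lambda-t\big)\,x_{n+1}\\ \text{subject to}\quad&Ax+x_{n+1}\Delta b=b+t\Delta b,\\&x_{n+1}+x_{n+2}=1,\qquad x,\ x_{n+1},\ x_{n+2}\ge0,\end{aligned}$$

where $\Lambda>0$. At both $t=0$ and $t=1$, the vectors $\bar x$ and $\bar s$ extend to an optimal pair, with the following added components.

| | $x_{n+1}$ | $x_{n+2}$ | $s_{n+1}$ | $s_{n+2}$ |
|---|---|---|---|---|
| $t=0$ | 0 | 1 | $\Lambda$ | 0 |
| $t=1$ | 1 | 0 | 0 | 1 |

Assumption 5.1 holds for this change with $k=2$, $\theta=\bar\theta=1$ and $\mu_0=\Lambda+1$. For large $\Lambda$, however, $x_{n+1}$ stays at zero until $t$ has passed the last breakpoint. A method that traces the optimal solution must therefore cross all $p$ breakpoints, while the cost per iteration in Theorem 5.1 is $O(n^2\log n)$.

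**7. Conclusion.** We have shown that interior-point projections can be reused well beyond the reach of one Newton step. At a fixed accuracy, and under the centrality and solvability conditions of Section 4, they give the optimal partition bounds and the optimal value in nearly quadratic time, regardless of degeneracy. Under Assumption 5.1 with bounded $\kappa$, a table computed from the old solution absorbs up to $\sqrt n$ changes in the partition. The cost per bit is then that of logarithmically many dense back-solves.

These are bounds on exact arithmetic for dense problems. The constants are large, and we have not studied rounding errors or the use of sparse factors. Two theoretical questions also remain. One is whether the indices in $\mathcal K$ can be exempted from the bound on the mean in Assumption 5.1. The other is whether ranging is possible in nearly quadratic time with a logarithmic dependence on $1/\epsilon$.
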